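# Evolution of Searchable Social Networks: A Little Tolerance Shortens the Search for Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who join a diverse society must find the few members who resemble them. In the microfounded model of Alaa, Ahuja and van der Schaar, an extremely homophilic agent needs order $N$ meetings to do so when there are $N$ equally likely types. We show that a vanishing amount of tolerance can remove this cost. For types uniform on a line and any intermediate level of structural opportunism, we construct a utility function within that model, depending on $N$, under which the network becomes searchable by itself. Starting from the empty network, an agent completes its friendships in $e^{O(\sqrt{\log N})}$ meetings with probability tending to one, although almost all its friends are of its own type. This holds for birth dates from $N^{1+o(1)}$ up to a horizon that exceeds every power of $N$. Without tolerance, or without opportunism, order $N$ meetings are necessary. We also give a local recommendation policy that never observes types. Under this policy and a second utility function, all but a prescribed fraction of agents finish in polylogarithmic time in the long run, for every type distribution on a grid of fixed dimension.

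## I. Introduction

Large networks are made of small communities. A researcher who joins an academic platform, or a collector who joins a social one, is looking for a tiny fraction of its users. Random encounters would take very long to reveal them. In practice, people meet someone roughly like themselves, who knows someone closer, and so on. This works only if the right links exist, and those links were formed by people who had no intention of guiding anyone.

Alaa, Ahuja and van der Schaar [1] proposed a model in which this question can be studied. Myopic agents arrive one at a time, meet strangers and friends of friends, and link when the marginal benefit exceeds the cost. Link formation takes time, and one of their two main questions is how much. They treat the two extremes of homophily, state comparison results in between, and regard an exact computation for intermediate homophily as intractable. At the homophilic extreme, a type with population share $p$ searches for an expected time of at least $1/p$.

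We show that the intermediate regime can behave very differently. Three features of a society are involved.

**1- Diversity:** There are $N$ types, and $N$ is large. We call agents of the same type *peers*.

**2- Tolerance:** An agent with few friends accepts some agents who are not its peers. Since benefits are concave, its standards rise as it gains friends.

**3- Structural opportunism:** Some meetings are with friends of friends. These meetings are uniformly random, and nobody steers them toward a good match.

### A. Preview of the results

**1- Emergence of searchability:** In Section III we keep the dynamics of [1], with uniform types. Tolerance alone, or opportunism alone, leaves a search time of order at least $N$ (Theorem 1). Together, for a suitably chosen utility function, they reduce the typical time to $e^{O(\sqrt{\log N})}$ throughout a superpolynomial range of birth dates (Theorem 2).

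**2- A type-blind policy:** Designing meetings to shorten the search is posed as a problem in [1]. In Section IV, half of the meetings are replaced by introductions to agents who follow one of the searcher's friends. For a utility function that does not depend on the type distribution, all but a prescribed fraction of agents then finish in polylogarithmic time in the long run (Theorem 3).

### B. Related works

Earlier work falls into three groups: networks grown by *meetings*, networks that are *searchable by assumption*, and processes meant to *produce searchability*.

Growth through strangers and friends of friends was studied by Jackson and Rogers [3], and with types by Bramoullé et al. [4]. Links are formed in one shot there, so there is no search time. The search times computed in [1] and its sequel [2] for extremely homophilic agents are at least $1/p$. Related local exploration rules can concentrate links on the oldest vertices [5], as also happens here.

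Kleinberg [6] showed that links spread over all distance scales permit fast decentralized search, and Watts, Dodds and Newman [7] studied a hierarchical version. Both postulate the link distribution. Kleinberg [8, Problem 7] asked which growth processes or selective pressures could produce searchability.

The rewiring processes of [9], [10] appear navigable in simulations. Chaintreau, Fraigniaud and Lebhar [11] prove polylogarithmic greedy routing on a given lattice, where long links move independently and are forgotten at a prescribed harmonic rate. Closest in spirit, Malkov and Ponomarenko [12] propose that growth and homophily create navigability. Their entrants run a nearest-neighbor search, and their evidence consists of simulations and a bound under idealized assumptions. Friend-of-friend search with shrinking radii was analyzed by Baron and Darling [14], for a fixed population updated in synchronous rounds. Their algorithm is a variant of NN-descent [13], which also uses the reverse links on which our policy relies.

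We borrow the ideas of one group of links per scale and of shrinking radii from this literature. We know of no earlier proof that fast search emerges from an empty network when myopic agents make irrevocable links through type-blind local meetings.

## II. Model

### A. Network model

We use the model of [1]. The network starts empty, and agent $t$ is born at date $t=1,2,\dots$. Types $\theta_t$ are independent and, except in Section IV, uniform on $[N]=\{1,\dots,N\}$. If $i$ links to $j$, then $j$ is a *friend* of $i$, and $i$ *follows* $j$. A link to a non-peer is a *cross link*. We write $\mathcal G^t$ for the directed graph at the end of date $t$, and $\mathcal F_t$ for the history up to then.

### B. The meeting process

At date $t$, let $\mathcal K_i$ be the set of friends of friends of $i$ in $\mathcal G^{t-1}$. It excludes $i$ and, as made explicit in [2], the current friends of $i$. The agents born by date $t$ other than $i$, its friends and the members of $\mathcal K_i$ are *strangers*.

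Agent $i$ meets a uniform member of $\mathcal K_i$ with probability $1-\gamma$, and a uniform stranger with probability $\gamma$. If one set is empty, it uses the other. All agents draw their meetings simultaneously and independently.

### C. Agents' actions and utility functions

A friend at type distance $d$ gives a benefit $\alpha(d)>0$, strictly decreasing in $d$. An agent's *capital* $x$ is the sum of these benefits. It links to an agent it meets at distance $d$ exactly when
$$v(x+\alpha(d))-v(x)>c .$$
Here $c$ is the link cost, and $v$ is smooth, increasing and concave with $v(0)=0$. We describe utility functions by the behavior they induce.

**Definition 1** *(Ladder).* A ladder consists of integer radii $\rho_1\ge\dots\ge\rho_J\ge1$ and a quota $M\geq 1$. Put $\rho_{J+1}=0$.

- An agent with $k$ friends, none of them a peer, accepts exactly the types within distance $\rho_{k+1}$.
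- An agent that follows at least one peer, and fewer than $M$, accepts exactly its peers.
- An agent that follows $M$ peers is *satiated* and stops searching.

**Lemma 1** *(Ladders are microfounded).* Every ladder with $J\ge1$ is induced by some $(v,\alpha,c)$ as above.

The case $J=0$ is the extreme homophily of [1], and $M$ is the gregariousness. An agent forms at most $L=J+M$ links. Its *link formation time* $T_i$ is the number of dates from its birth to its satiation, inclusive. All proofs are in the appendices.

## III. Friendship acquisition: must rare types search for long?

We first record what happens when one ingredient is missing.

**Theorem 1** *(Neither tolerance nor opportunism suffices).* Let types be uniform on $[N]$, and let all agents use the same ladder. Suppose that $J=0$, or that $\gamma=1$ and $i\ge2(L+1)^2$. Then $\mathbb P(T_i\le k)\le 2k/N$ for every $k$.

We now combine the two. For an odd integer $b$, define $K$ by $b^{K+61}\le N<b^{K+62}$, and put
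$$w_\ell=b^{K+1-\ell},\qquad r_\ell=\frac{w_\ell-1}{2}\quad(1\le \ell\le K+1),\qquad m=b^3 .$$
The *$b$-ladder* has $K$ stages. Stage $\ell$ consists of $m+1$ links with radius $r_\ell$, so $J=K(m+1)$. The quota is $M=b^{20}$.

**Theorem 2** *(Emergence of searchability).* For every $\gamma\in(0,1)$ there are constants $A\geq 1$ and $N_0$ with the following property. Let $N\ge N_0$, and let $b$ be odd with
$$e^{A\sqrt{\log N}}\le b\le N^{1/130}.$$
If types are uniform on $[N]$ and all agents use the $b$-ladder, then
$$\mathbb P\left(T_i>b^{63}\right)\le \frac{\log i}{\sqrt b}\qquad\text{for every } i\ge 2Nb^{20}.$$

Taking the smallest admissible $b$ gives the following.

**Corollary 1** *(A vanishing amount of tolerance suffices).* Fix $\gamma\in(0,1)$ and let types be uniform on $[N]$. There is a utility function, depending on $N$, for which:

- a fraction $1-o(1)$ of every satiated agent's friends are its peers;
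- $T_i\le e^{O(\sqrt{\log N})}$ with probability $1-o(1)$, uniformly for $Ne^{O(\sqrt{\log N})}\le i\le \exp\big(e^{\sqrt{\log N}/4}\big)$.

Thus two societies can have equal gregariousness and nearly equal segregation, while their typical search times are $N^{o(1)}$ in one and of order at least $N$ in the other.

The mechanism is as follows. The first members of each type find one another slowly and form a clique. A newcomer who befriends one member of a clique goes on to befriend a nearly uniform sample of it. Each sampled member still holds the links it made while its own standards were low. Some of these point closer to the newcomer's type, and when the newcomer's standards rise, they are the only ones it accepts. It moves to a closer clique and repeats the process.

The difficulty is that these links were themselves obtained by copying, beginning in an initial period over which we have no control. We show that the scales become evenly covered one after another, from coarse to fine, before the cliques fill up.

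## IV. Policy design: how much can a type-blind platform help?

Consider a platform that sees the graph and sees who has stopped searching, but does not see types.

**Definition 2** *(Co-follower policy).* At each date, a searching agent has its usual meeting with probability $1/2$. Otherwise, the platform picks one of its friends uniformly, and introduces the agent to a uniform satiated follower of that friend. If there is no such follower, or the one chosen is already a friend, the date is lost.

We now allow types in $[N]^D$, with the maximum-coordinate distance and an arbitrary distribution $p$. Lemma 1 applies unchanged.

**Theorem 3** *(Polylogarithmic search for every type distribution).* Fix $\gamma\in(0,1)$ and $D\ge1$. There is a constant $C$ such that, for all $N\ge2$ and $\varepsilon\in(0,1)$, some ladder has the following property. If all agents use it under the co-follower policy, then for every distribution $p$ on $[N]^D$,
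$$\limsup_{t\to\infty}\frac1t\sum_{i\le t}\mathbb P\left(T_i>C\varepsilon^{-10}\log^{16}N\right)\le\varepsilon .$$

Under this policy, a slow search helps later searchers. Once the slow agent has finished, it can be introduced to similar agents who follow any of its friends. Each slow agent fills many gaps of this kind, and the number of gaps per agent is limited, so few agents can be slow.

## V. Discussion and Future Extensions

### A. Network prediction

Population share and observed homophily do not determine the scale of the search time. By Corollary 1, a vanishing fraction of cross links can change it from linear to subpolynomial in the number of types. A calibration that treats an almost segregated network as fully segregated can therefore be far off.

### B. Scope and open questions

Our theorems concern particular utility functions, and their constants are far from practical. They bound the time of a typical agent. They do not bound the expected time, which rare slow searches may dominate, and they make no claim about greedy routing. Theorem 2 gives no information as $i\to\infty$ with $N$ fixed. It remains open whether that horizon can be removed, and whether polylogarithmic times are possible without a policy.

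## Appendix A: Elementary facts

**Proof of Lemma 1.** Take $c=1$, $\alpha(0)=2J+6$ and $x^*=(M-\frac12)\alpha(0)$, so that $x^*>J+2$. Choose $v'$ smooth, positive and strictly decreasing, with infinite integral, such that

- its values on $[0,J+2]$ lie in $(1-\frac1{5J},1)$;
- its integral over $[x^*,x^*+\alpha(0)]$ is $1$.

Define $a(x)$ by $v(x+a(x))-v(x)=1$. An agent with capital $x$ accepts exactly the benefits above $a(x)$. The function $a$ is strictly increasing, $a(x^*)=\alpha(0)$, and $1<a<1+\frac1{4J}$ on $[0,J]$.

For $d\ge1$ let $k(d)=\#\{k\le J:\rho_k\ge d\}$. Choose $\alpha(d)$ strictly decreasing, in $(a(k(d)-\frac34),a(k(d)))$ if $k(d)\ge1$, and in $(0,a(0))$ otherwise.

After $k$ cross links and no others, the capital lies in $[k,k+\frac14]$. So distance $d$ is accepted exactly when $k<k(d)$, that is, when $d\le\rho_{k+1}$. One link to a peer raises the capital above $J$ and ends all cross linking. After $j$ links to peers, the capital lies in $[j\alpha(0),j\alpha(0)+J+1]$. It is below $x^*$ if $j<M$, and above $x^*$ if $j=M$. ∎

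**Proof of Theorem 1.** If $J=0$, then until its first link $i$ meets uniformly chosen agents, each of which is a peer with probability $1/N$. If $\gamma=1$, then at date $t\geq i$ it meets one of at least $t-1-L-L^2\ge t/2$ strangers, and its expected number of peers is below $t/N$. In both cases a union bound over $k$ dates applies. ∎

Let $\mathcal A$ denote the set of members of $\mathcal K_i$ that $i$ currently accepts.

**Lemma 2.** (a) If $\mathcal A\ne\emptyset$, a usual meeting produces a link into $\mathcal A$ with probability at least $(1-\gamma)/L^2$. Given that it does, the new friend is uniform on $\mathcal A$.

(b) If $M\ge J$ and $i$ has a satiated friend whose type it currently accepts, then $\mathcal A\neq\emptyset$.

*Proof.* Part (a) follows from $|\mathcal K_i|\le L^2$. In (b), the friend follows $M$ agents of its own type. If that type is not $\theta_i$, then $i$ has fewer than $J\le M$ friends, so one of these agents is in $\mathcal A$. If it is $\theta_i$, then one of them may be $i$, and at most $M-2$ are friends of $i$. ∎

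## Appendix B: Proof of Theorem 2

Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\gamma$, and $N$ is large. Put
$$\delta=b^{-8},\quad t_0=Nb^{18},\quad t_1=NM,\quad t_2=(1+4\delta)t_1,\quad \tau=b^{63}.$$
We use throughout that
$$K^2\le\log^2N\le b,\quad J\le2Kb^3,\quad L\le2b^{20},\quad b^{-62}<\frac{w_1}{N}\le b^{-61},\quad \frac{\tau^2}{N}\le b^{-4}.$$
Let $V_x(t)$ be the set of type-$x$ agents born by date $t$, and let $B_\ell(\theta)=\{y\in[N]:|y-\theta|\le r_\ell\}$. The norm $\|\cdot\|$ is the $\ell^1$ norm.

### 1. Cliques

**Lemma 3.** With probability at least $1-1/N$, all of the following hold.

(a) For all $x$ and all $t\ge t_0/2$, $|V_x(t)|$ lies between $(1-\delta)t/N$ and $(1+\delta)t/N$.

(b) Any $2bN$ consecutive dates in $[1,3t_1]$ see at most $4b$ births of each type.

(c) Let $t_0\le t\le2t_1$, and let $u\neq u'$ be peers born by $(1-\delta)t$. Then in $\mathcal G^{t-1}$, $u$ follows $u'$ or is satiated.

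(d) Agents born by $t_1$ are satiated by $t_2$. Every agent $u\le2t_1$ is satiated by $\max(u,t_2)+2bN$.

*Proof.* Parts (a) and (b) follow from Chernoff bounds and a union bound, since $\delta^2t_0/N=b^2$. Condition on a type sequence satisfying them. At any date $t\ge N$, an agent meets each non-friend with probability at least $\gamma/t$.

For (c), put $n=t/N$. Take three consecutive intervals of $\lfloor\delta t/4\rfloor$ dates strictly between $(1-\delta)t$ and $t$.

In the first interval, while $u$ follows fewer than $n/3$ peers, it gains one with probability at least $\gamma/(2N)$ per date. It therefore ends the interval following at least $\gamma\delta n/20$ peers, except with probability $e^{-\Omega(\delta n)}$. We may assume that $u'$ is not among them.

By the end of the second interval, one of these peers follows $u'$ or is satiated, except with probability $e^{-\Omega(\delta^2n)}$. Indeed, until then each of them meets $u'$ independently with probability at least $\gamma/t$ per date.

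From then on, $u$ has an acceptable friend of a friend until it follows $u'$ or is satiated. By Lemma 2 this takes at most $bL^3\le N$ dates, except with probability $Le^{-(1-\gamma)b}$. A union bound over at most $N^4$ triples $(t,u,u')$ proves (c).

By (a), each type has at least $M+1$ members born by $(1-\delta)t_2\geq t_1$. By (c), they are all satiated by $t_2$. At dates between $t_2$ and $3t_1$, an unsatiated peer that follows none of them meets one with probability at least $\gamma/(3N)$. Except with probability $e^{-\Omega(b)}$, it does so within $bN$ dates and, by Lemma 2, is satiated within $N$ more. A union bound gives (d). ∎

Let $\mathcal E_i\in\mathcal F_{i-1}$ be the event that all assertions of Lemma 3 concerning dates before $i$ hold. Call $i$ *early* if $t_0\le i\le(1-2\delta)t_1$, and *late* if $i>(1+6\delta)t_1$. For such $i$, put
$$n=\frac{\min(i,t_1)}N,\qquad s=\lfloor(1-3\delta)\min(i,t_1)\rfloor,\qquad \mathcal C_x=V_x(s).$$
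These are the same for all late agents.

On $\mathcal E_i$ we have $(1-5\delta)n\le|\mathcal C_x|\le n$. Each $\mathcal C_x$ is a clique in $\mathcal G^{i-1}$. To see this, apply (c) with $t=\min(i,(1-2\delta)t_1)$: before that date every type has fewer than $M$ members, so nobody is satiated.

Call $u<i$ *anchored* if it follows at least $(1-12\delta)n$ members of $\mathcal C_{\theta_u}$ in $\mathcal G^{i-1}$. On $\mathcal E_i$, every $u\le s$ is anchored. An anchored agent forms no further cross links.

### 2. The ideal search

For an agent $u$, let $z_\ell(u)$ be its first friend in stage $\ell$, and let $x_\ell(u)$ be that friend's type. The other $m$ friends of the stage form the *block* $U_\ell(u)$.

An early agent $u$ is *$\ell$-regular* if it forms its first $\ell(m+1)$ links before date $u+\tau$ and, for every $j\le\ell$:

- (R1) all members of $U_j(u)$ have type $x_j(u)$ and are older than $u$;
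- (R2) $|x_j(u)-\theta_u|>3r_{j+1}$;
- (R3) at most $b^8$ peers of $u$ follow a member of $U_j(u)$ in $\mathcal G^{u-1}$.

Agents born before $t_0$ are never regular.

Fix an early or late $i$, condition on $\mathcal F_{i-1}$, and assume $\mathcal E_i$. Since $s+\tau<i$, the regularity of every $u\le s$ is determined. The *ideal search* from a pair of types $(\theta,x_1)$ performs the following steps for $\ell=1,\dots,K$.

1. Die if $|x_\ell-\theta|\le3r_{\ell+1}$.
2. Draw a list $U_\ell$ of $m$ independent uniform members of $\mathcal C_{x_\ell}$. If $i$ is early, die if more than $b^8$ agents of type $\theta$ follow a member of $U_\ell$ in $\mathcal G^{i-1}$.
3. Call an entry $u$ of $U_\ell$ a *hit* if it is $\ell$-regular and $x_\ell(u)\in B_{\ell+1}(\theta)$. Die if there are fewer than $m/(4b)$ hits, or if two hits have intersecting blocks $U_\ell(u)$. Otherwise let $S$ be the union of their blocks, so that $|S|\ge m^2/(4b)$.
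4. Let $R$ count the cross links from entries of $U_1,\dots,U_\ell$ to types in $B_{\ell+1}(\theta)$, other than the links from hits to their blocks. Die with probability $\min(1,R/|S|)$. Otherwise draw $z_{\ell+1}$ uniformly from $S$, and let $x_{\ell+1}$ be its type.

By (R1), every agent drawn is born by date $s$, and hence is anchored. If the search survives, $z_{K+1}$ has type $\theta$.

### 3. The real search follows the ideal one

The search of $i$ is *interrupted* at the first date $t$ with $t=i+\tau$ or $\theta_t\in\{\theta_i,\dots,\theta_{t-1}\}$. Agent $i$ *starts at* $(\theta,z)$ if $\theta_i=\theta$ and its first link goes to $z$, before date $i+\tau/2$ and before interruption. After a start, an *accident* is an interruption or a link to a stranger.

**Lemma 4.** Condition on $\mathcal F_{i-1}$ and assume $\mathcal E_i$.

(a) For $z<i$ and $\theta\in B_1(\theta_z)$, agent $i$ starts at $(\theta,z)$ with probability at least $(1-O(1/b))/(w_1i)$.

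(b) Given the history up to a start, the probability that an accident occurs while $\mathcal A$ has remained nonempty is $O(1/b)$.

(c) Given the history up to a start at $(\theta,z)$ with $z$ anchored, the real search can be coupled with the ideal search from $(\theta,\theta_z)$ as follows. Outside an event of probability $O(K/b)$, agent $i$ links without accident to the agents $U_1,z_2,U_2,\dots$, in that order, for as long as the ideal search lives.

*Proof.* A repeated type occurs with conditional probability at most $\tau^2/N$. Before interruption, each type has between $(1-2\delta)i/N$ and $(1+2\delta)i/N$ members other than $i$.

(a) While it has no friends, $i$ links with probability at least $w_1/(3N)\ge b/(3\tau)$ per date. So, given its type, it starts with probability $1-O(1/b)$. Its first friend is uniform among at most $(1+2\delta)w_1i/N$ agents, and $\mathbb P(\theta_i=\theta)=1/N$.

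(b) By Lemma 2, the expected number of dates with $\mathcal A\ne\emptyset$ is at most $L^3/(1-\gamma)=O(b^{60})$. On each such date before interruption, a link to a stranger has probability at most $4w_1/N\le4b^{-61}$. By Markov's inequality, reaching date $i+\tau$ with $\mathcal A$ still nonempty has probability $O(b^{-3})$.

(c) Suppose the two searches have agreed so far. On the date when $i$ next links into $\mathcal A$, couple this uniform choice maximally with the next ideal draw. After an accident or a disagreement, continue the ideal search independently. Each ideal draw then has the correct conditional law.

Consider a draw in step 2. All friends of $i$ are anchored. Before interruption, an anchored agent has at most $13\delta n$ friends outside its clique. For early $i$ this follows from the size of its type, and for late $i$ from the quota $M$. The types $x_j$ with $j<\ell$ are no longer acceptable, by step 1. Also, $z_\ell$ follows all but at most $12\delta n$ members of $\mathcal C_{x_\ell}$. Hence
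$$|\mathcal A\,\triangle\,\mathcal C_{x_\ell}|=O(J\delta n),$$
and the draws disagree with probability $O(J\delta)$. Over all such draws the total is $O(J^2\delta)=O(1/b)$.

Consider step 4. No friend of $i$ now has an acceptable type, so only cross links contribute to $\mathcal A$. Thus $S\subseteq\mathcal A$ and $|\mathcal A\setminus S|\le R+KJ$, where $KJ$ bounds the cross links of $z_1,\dots,z_\ell$. Each member of $S$ is chosen with probability at least
$$\frac1{|S|}\Big(1-\frac{R+KJ}{|S|}\Big).$$
So the ideal search survives this step and disagrees with the real one with probability at most $KJ/|S|=O(1/b)$. Summing over the stages and adding (b) proves (c). ∎

### 4. Averaging over earlier agents

Define on $[N]^2$ the measure
$$\lambda_\ell(\theta,x)=\frac{\mathbf 1\{|\theta-x|\le r_\ell\}}{Nw_\ell},$$
whose mass lies in $[1-w_1/N,\,1]$. Start the ideal search of $i$ from $\lambda_1$. Let $\nu_\ell$ be the subprobability law of $(\theta,x_\ell)$ on the event that $x_\ell$ is reached.

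For $\ell\le K$, let $Z_u$ be the point mass at $(\theta_u,x_\ell(u))$ if $u$ is $\ell$-regular, and zero otherwise. Put $P_u=\mathbb E[Z_u\mid\mathcal F_{u-1}]$, and define the errors
$$f_\ell(i)=\mathbb E\big[\|\nu_\ell-\lambda_\ell\|;\mathcal E_i\big],\qquad e_\ell(u)=\mathbb E\|P_u-\lambda_\ell\|,\qquad \bar e_\ell(s)=\frac1s\sum_{u\le s}e_\ell(u).$$

We claim that for early $u$,
$$e_\ell(u)\le2f_\ell(u)+O(K/b).\tag{1}$$
On $\mathcal E_u$, sum Lemma 4(a) over the members $z$ of each clique. The law of $(\theta_u,x_1(u))$ on anchored starts then dominates $(1-O(1/b))\lambda_1$. Step 1 removes $\lambda_\ell$-mass at most $3/b$. In step 2 we have $x_\ell\ne\theta$, so the expected number of agents counted is at most $(1+\delta)nJm/|\mathcal C_{x_\ell}|=O(b^7)$. Death in step 2 therefore has probability $O(1/b)$.

An agent that follows the ideal search through step 2 of stage $\ell$ is $\ell$-regular. Lemma 4(c) now gives
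$$\|(\lambda_\ell-P_u)^+\|\le\|\lambda_\ell-\nu_\ell\|+O(K/b).$$
Since $P_u$ has mass at most $1$ and $\mathbb P(\mathcal E_u^c)\le1/N$, this proves (1).

Next let $\mu=\frac1s\sum_{u\le s}Z_u$, and put
$$Q(\theta,x,y)=\frac{\mu(x,y)}{w_{\ell+1}}\,\mathbf 1\{x\in B_\ell(\theta),\ y\in B_{\ell+1}(\theta)\}.$$
Let $Q'$ and $Q''$ be its marginals on $(\theta,x)$ and on $(\theta,y)$.

**Lemma 5.** Both $\mathbb E\|Q'-\lambda_\ell\|$ and $\mathbb E\|Q''-\lambda_{\ell+1}\|$ are at most $\bar e_\ell(s)+O(1/b)$.

*Proof.* Write either marginal as $\Phi\mu$. The map $\Phi$ is linear and positive, and does not increase the $\ell^1$ norm.

If $\mu$ is replaced by $\lambda_\ell$, the two marginals are bounded pointwise by $\lambda_\ell$ and $\lambda_{\ell+1}$. Their mass is $1-O(1/b)$: count the triples in which $\theta$ is at least $w_\ell$ from both ends of $[N]$ and $|x-\theta|\le r_\ell-r_{\ell+1}$. So $\Phi\lambda_\ell$ is within $O(1/b)$ of the required measure. It remains to show that $\Delta_u=\Phi(Z_u-P_u)$ satisfies $\mathbb E\|\frac1s\sum_{u\le s}\Delta_u\|=O(1/b)$.

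The images under $\Phi$ of point masses at $(x,y)$ and $(x',y')$ have inner product at most $1/w_{\ell+1}$. It is zero unless $|x-x'|\le2r_\ell$. In particular, $\mathbb E\|\Delta_u\|_2^2\le1/w_{\ell+1}$.

Since $Z_u$ is $\mathcal F_{u+\tau-1}$-measurable, $\mathbb E\langle\Delta_u,\Delta_{u'}\rangle=0$ for $u'\ge u+\tau$. For the other pairs $u\ne u'$,
$$\mathbb E\langle\Delta_u,\Delta_{u'}\rangle\le\mathbb E\langle\Phi Z_u,\Phi Z_{u'}\rangle+\mathbb E\langle\Phi P_u,\Phi P_{u'}\rangle\le\frac{4w_1}{Nw_{\ell+1}}.$$
Here we used that types are independent, and that the first marginal of each $P_u$ is at most $1/N$ pointwise. Therefore
$$\mathbb E\Big\|\sum_{u\le s}\Delta_u\Big\|_2^2\le\frac{s\,(1+8\tau w_1/N)}{w_{\ell+1}}\le\frac{9b^2s}{w_{\ell+1}}.$$
The sum has at most $Nw_\ell$ nonzero coordinates. By Cauchy–Schwarz, the required expectation is at most $3\sqrt{b^3N/s}=O(1/b)$. ∎

### 5. From one scale to the next

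**Lemma 6.** For early or late $i$, and $\ell\le K$,
$$f_{\ell+1}(i)\le C\sum_{j\le\ell}\big(f_j(i)+\bar e_j(s)\big)+CK/b .$$

*Proof.* Let $\kappa(y\mid\theta,x)=Q(\theta,x,y)/Q'(\theta,x)$, with $0/0=0$. This is the law of $x_\ell(u)$ for a uniform $u\in\mathcal C_x$ conditioned to be a hit. Regard $\kappa$ as a kernel from $(\theta,x)$ to $(\theta,y)$, so that $Q'\kappa=Q''$.

When the blocks are disjoint, a uniform member of $S$ is obtained by choosing a uniform hit and then a uniform member of its block. Hence $\nu_{\ell+1}\le\nu_\ell\kappa$ pointwise. The difference has mass at most the probability $\pi$ of dying in stage $\ell$, and so
$$\|\nu_{\ell+1}-\lambda_{\ell+1}\|\le\pi+\|\nu_\ell-\lambda_\ell\|+\|\lambda_\ell-Q'\|+\|Q''-\lambda_{\ell+1}\|.$$
By Lemma 5, it remains to bound $\pi$.

*Steps 1 and 2.* As in the proof of (1), these contribute at most $\|\nu_\ell-\lambda_\ell\|+O(1/b)$.

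*Step 3.* A draw is a hit with probability $sw_{\ell+1}Q'(\theta,x)/|\mathcal C_x|$. This is at least $1/(2b)$ when $Q'(\theta,x)\ge\frac23\lambda_\ell(\theta,x)>0$, and then too few hits occur with probability at most $e^{-b^2/16}$. The other pairs have $\lambda_\ell$-mass at most $3\|Q'-\lambda_\ell\|$.

The block of an $\ell$-regular agent meets the blocks of at most $b^8+4b$ older $\ell$-regular peers. This follows from (R3) for peers born at least $\tau$ dates earlier, and from Lemma 3(b) for the rest. So two hits have intersecting blocks with probability $O(m^2b^8/n)=O(b^{-4})$. In total, step 3 contributes at most
$$\|\nu_\ell-\lambda_\ell\|+3\|Q'-\lambda_\ell\|+O(1/b).$$

*Step 4.* Let $R_j$ be the part of $R$ that comes from $U_j$. The death probability is at most $\sum_{j\le\ell}\min(1,4bR_j/m^2)$. The $j$th term is a function of $(\theta,x_j,U_j)$ with values in $[0,1]$. At a cost of $\|\nu_j-\lambda_j\|$, we may therefore integrate it with $(\theta,x_j)$ distributed as $\lambda_j$. For all types $x,y$,
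$$\sum_\theta\lambda_j(\theta,x)\,\mathbf 1\{y\in B_{\ell+1}(\theta)\}\le\frac{b^{\,j-\ell-1}}N.\tag{2}$$

For $j<\ell$, the entries of $U_j$ have at most $mJ$ cross links. By (2), the $j$th term has integral at most $4Jb^{\,j-\ell}/m$. These bounds sum to $O(K/b)$.

For $j=\ell$ we may assume that step 1 was passed. Classify the cross links of an entry $u$ of $U_\ell$ by the stage $k$ in which $u$ formed them.

- If $k>\ell$, they end within $r_{\ell+1}$ of $x_\ell$. By step 1 they miss $B_{\ell+1}(\theta)$.
- If $k<\ell$ and $u$ is $k$-regular, they end more than $3r_\ell$ from $x_\ell$, and also miss it.
- If $k=\ell$ and $u$ is $\ell$-regular, only the link to $z_\ell(u)$ can be counted.
- If $k\le\ell$ and $u$ is not $k$-regular, there are at most $m+1$ of them.

Let $\phi_k$ be the fraction of agents $u\le s$ that are not $k$-regular. By (2) and $|\mathcal C_x|\ge s/(2N)$, the $\ell$th term has integral at most $4b/m+16\sum_{k\le\ell}\phi_k$. Finally, $\mathbb E\phi_k\le\bar e_k(s)+w_1/N$. Taking expectations on $\mathcal E_i$ completes the proof. ∎

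Put $g(t)=\sqrt{t_0/t}+K/b$. We claim that for a constant $C_1\geq 2$,
$$f_\ell(i)\le C_1^{\ell}\,g(\min(i,t_1))\qquad(1\le\ell\le K+1)\tag{3}$$
for all early and late $i$. We have $f_1=0$. Suppose that (3) holds for all $j\le\ell$. Then $e_j(u)=O(C_1^jg(u))$ for every $u\le s$: for early $u$ this is (1), and for $u<t_0$ we have $e_j(u)\le1\le g(u)$. Moreover,
$$\frac1s\sum_{u\le s}g(u)\le2g(s)\le3g(\min(i,t_1)).$$
Lemma 6 now gives $f_{\ell+1}(i)=O(C_1^\ell g(\min(i,t_1)))$, with an implied constant independent of $C_1$. This proves (3) for $C_1$ large enough.

Choose $A\ge1$ with $A^2\ge4\log C_1$. Since $K\le\log N/\log b\le(\log b)/A^2$, we have $C_1^K\le b^{1/4}$. Also $g(t_1)\le2K/b$. Thus, for late $i$,
$$f_{K+1}(i)=O(b^{-2/3}).\tag{4}$$

### 6. Late agents

A late agent *succeeds* if $T_i\le\tau$ and it ends up following at least $(1-12\delta)M$ members of $\mathcal C_{\theta_i}$. It is then anchored for all agents born at least $\tau$ dates later.

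Suppose that $i$ starts at $(\theta,z)$, where $z$ is anchored and has no friend of type $\theta$. Suppose also that it follows a surviving ideal search to $z_{K+1}$. We show that it then succeeds with conditional probability $1-O(1/b)$.

The peer $z_{K+1}\in\mathcal C_\theta$ is satiated. By Lemma 2(b), $\mathcal A$ stays nonempty until $i$ is satiated. Accidents during this period are therefore covered by the event in Lemma 4(b), which we discard once for the whole search.

Let $\zeta$ be the maximum of $t_2$ and the birth dates of the peers that $i$ follows. Watch the search until an accident occurs or one of the following happens:

- (i) agent $i$ is satiated;
- (ii) fewer than $\delta M$ members of $\mathcal C_\theta$ remain unfollowed;
- (iii) $\zeta$ has increased $b^{10}$ times.

The non-peer friends of $i$ other than $z$ were satiated by $t_2$. So, by Lemma 3(d) and induction on the links, every member of $\mathcal A$ is born by $\zeta+2bN$, and
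$$\zeta\le t_2+2b^{11}N\le(1+5\delta)t_1 .$$
All these dates precede $i$, so the assertions used are part of $\mathcal E_i$.

By Lemma 3(b), at most $4b$ members of $\mathcal A$ are born after $\zeta$. Also $|\mathcal A|\ge\delta M$, because $z_{K+1}$ follows the rest of $\mathcal C_\theta$. The expected number of increases of $\zeta$ is thus at most $4b/\delta=4b^9$, and (iii) has probability at most $4/b$.

In case (ii), $i$ follows at least $(1-6\delta)M$ members of $\mathcal C_\theta$. In case (i) without (iii), its $M$ peer friends lie in $V_\theta((1+5\delta)t_1)$, which has at most $12\delta M$ members outside $\mathcal C_\theta$. In both cases, barring an accident, $i$ succeeds.

Let $\sigma(\theta,x)$ be the survival probability of the ideal search from $(\theta,x)$. Let $X_i$ be the number of agents $z<i$ that are not anchored. An anchored agent has friends of at most $J+1$ types. On $\mathcal E_i$, Lemma 4 and the argument above give
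$$\mathbb P(i\text{ succeeds}\mid\mathcal F_{i-1})\ge\sum_{z<i}\ \sum_{\theta\in B_1(\theta_z)}\frac{\sigma(\theta,\theta_z)}{w_1i}-\frac{X_i}{i}-\frac{J+1}{w_1}-O(K/b).$$
By Lemma 3(a), the double sum is at least
$$(1-2\delta)\sum_{\theta,x}\lambda_1(\theta,x)\sigma(\theta,x)=(1-2\delta)\|\nu_{K+1}\|.$$
Also, $X_i$ is at most $9\delta t_1+\tau$ plus the number of late agents $u<i$ that do not succeed.

Let $q_i$ be the probability that a late agent $i$ does not succeed, and put $q_u=0$ for the other agents. Since $\lambda_{K+1}$ has mass $1$, (4) gives
$$q_i\le\eta+\frac1i\sum_{u<i}q_u,\qquad \eta=O(b^{-2/3}),$$
with $\eta$ independent of $i$. As $\sum_{u<i}(1+\log u)\le i\log i$, induction gives $q_i\le\eta(1+\log i)\le b^{-1/2}\log i$. Every $i\ge2Nb^{20}$ is late, so Theorem 2 follows. ∎

## Appendix C: Proof of Theorem 3

The parameters of Appendix B are no longer in use. We prove the bound with $4\varepsilon$ on the right-hand side, which suffices after rescaling $\varepsilon$. Put
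$$K=\lceil\log_2N\rceil,\quad \beta=\frac{4K}{\gamma\varepsilon},\quad \beta'=\frac{2K(K+1)\beta}{\varepsilon},\quad m=\Big\lceil\frac{2\cdot5^DK(\beta'+2)}{\varepsilon}\Big\rceil .$$
The ladder has stages $\ell=0,\dots,K-1$, each with $m$ links of radius $2^{K-\ell}-1$. Its quota is $M=J=Km$. Let
$$\tau=\frac{2L^3}{(1-\gamma)\varepsilon},\qquad\text{so that}\qquad (K+1)\tau=O_{\gamma,D}(K^{16}\varepsilon^{-10}).$$

For $1\le\ell\le K$, let $I_\ell(i)$ be the dyadic cube of side $2^{K-\ell}$ that contains $\theta_i$. Let $W_\ell(i)$ be the number of dates that $i$ begins with exactly $\ell m$ friends, none of them a peer. During this *wait*, $i$ accepts every type in $I_\ell(i)$.

Call a date *favorable* for an unsatiated agent if at least one of the following holds:

- it has no friends;
- it has a satiated friend of an acceptable type;
- for one of its friends, more than a fraction $1/L$ of that friend's satiated followers have acceptable types.

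On a favorable date the agent links with probability at least $(1-\gamma)/(2L^2)$. In the first case it accepts everyone, and in the second Lemma 2 applies. If the third case holds and the second does not, none of those acceptable followers is already a friend, and the policy introduces one with probability at least $1/(2L^2)$.

### 1. Exceptional agents

Call $i$ *exceptional* if one of the following occurs.

- (E1) It links to an agent that is not yet satiated.
- (E2) $\sum_\ell p(I_\ell(i))W_\ell(i)>\beta$.
- (E3) It has more than $\tau$ favorable dates.
- (E4) For some $\ell$, more than $\beta'$ other agents with types in $I_\ell(i)$ are born within $(K+1)\beta/p(I_\ell(i))$ dates of $i$.

We show that this has probability at most $3\varepsilon+o(1)$ as $i\to\infty$, with all other parameters fixed.

With probability $1-o(1)$, every type $x$ has at least $\frac23p_xt$ members at every date $t\ge i/4$. Condition on such a type sequence. At these dates, an agent that accepts all types in a set $I$ links to a stranger with probability at least $\gamma p(I)/4$. The sum in (E2) then has mean at most $4K/\gamma$, so (E2) has probability at most $\varepsilon+o(1)$.

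Apply the same rate bound to each agent's own type. With probability $1-o(1)$, at every date in $[i/2,2i]$ only the $k=\lceil\log^2i\rceil$ youngest agents can be unsatiated.

The policy never introduces an unsatiated agent, and an agent without followers is nobody's friend of a friend. So the first follower of a still unsatiated agent must have met it as a stranger. Hence (E1) requires that, at some date in $[i-k,i+k]$, one of the $k$ youngest agents meets another of them as a stranger. This has probability $O(k^3/i)=o(1)$.

The expected number of favorable dates is at most $2L^3/(1-\gamma)$. Each of the $K$ counts in (E4) has mean at most $2(K+1)\beta$. By Markov's inequality, (E3) and (E4) each have probability at most $\varepsilon$.

### 2. Counting slow agents

Call $i$ *slow* if it is not exceptional and $T_i>(K+1)\tau$. We show that, for large $t$, at most $\varepsilon t$ of the agents $i\le t$ are slow.

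Let $i$ be slow. Outside its waits, it has no friends or its latest friend has an acceptable type. Since (E1) fails, all such dates are favorable, and so $T_i\le\tau+\sum_\ell W_\ell(i)$.

Choose $\ell$ with the longest wait, and put $I=I_\ell(i)$. Then $W_\ell(i)>\tau$ and, since (E2) fails,
$$T_i\le(K+1)W_\ell(i)\le\frac{(K+1)\beta}{p(I)}.\tag{5}$$
Since (E3) fails, this wait contains an unfavorable date $a_i$. By (5), we have $a_i\le2t$ when $t$ is large. *Charge* $i$ to the $m$ pairs $(u,I)$ in which $u$ is one of its friends from stage $\ell-1$.

Let $\deg(u)$ be the number of followers of $u$ in $\mathcal G^{2t}$. Fix a pair $(u,I)$, and consider the latest of the dates $a_i$ among the agents charged to it. At that date all these agents follow $u$.

The date is unfavorable for an agent that follows $u$ and accepts all of $I$. So at most $\deg(u)/L$ of the charged agents are satiated. By (5), the others were all born within the last $(K+1)\beta/p(I)$ dates. Since (E4) fails for them, they number at most $\beta'+1$.

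A cube of side $2^{K-\ell}$ can be paired with $u$ only if it meets the ball of radius $2^{K-\ell+1}-1$ about $\theta_u$. There are at most $5^D$ such cubes for each $\ell$. Since $\sum_u\deg(u)\le2tL$,
$$m\cdot\#\{\text{slow } i\le t\}\le5^DK\sum_{u\le2t}\Big(\frac{\deg(u)}L+\beta'+1\Big)\le2\cdot5^DK(\beta'+2)\,t\le\varepsilon mt .$$
Adding the exceptional agents gives the bound $4\varepsilon$. ∎
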